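\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Paretian Social Welfare Functions under\\ an Arbitrary Group of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the impossibility theorems for infinite utility streams survive when anonymity is replaced by an arbitrary symmetry.
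We require only that the ranking of two streams be unchanged when both are relabeled by an element of a given group.
Suppose that no generation has a finite orbit under the group, and let $Y\subset\R$ be the set of one-period utilities.
We show that an invariant social welfare function (SWF) satisfying weak or almost weak Pareto exists if and only if $Y$ contains no order-isomorphic copy of the integers.
None satisfies density-one Pareto if $Y$ is infinite, and none satisfies upper asymptotic Pareto if $|Y|\ge2$.
In the impossible cases there is no invariant lottery over such SWFs either, and every invariant Paretian social welfare order is non-constructive.
In particular, on doubly infinite time, stationarity alone rules out a weakly Paretian SWF for $Y=[0,1]$.
For strong, infinite, almost weak and weak Pareto, we determine all the permutation groups and domains that admit an invariant SWF.

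\noindent\emph{Keywords:} Anonymity, Pareto axioms, Permutation group, Social welfare function, Stationarity.

\noindent\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D90.
\end{abstract}

\newpage
\section{Introduction}

A planner who ranks infinite utility streams would like to respect unanimous gains, to favor no generation, and to use a criterion that can be written down.
These aims conflict.
The conflict is usually stated with impartiality expressed by finite anonymity (AN): exchanging the utilities of two generations is a matter of social indifference.
The criterion is either a real-valued social welfare function (SWF) or an explicitly described social welfare order (SWO).

Under AN, the outcome depends on the Pareto axiom and on the set $Y$ of one-period utilities.
Two utility levels suffice to exclude a SWF under strong Pareto \citep{BM03}, infinite Pareto \citep{CNR09}, or upper asymptotic Pareto \citep{DLR20}.
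Under lower asymptotic or density-one Pareto, a SWF exists exactly when $Y$ is finite \citep{Pe19,DLR21}.
Under weak Pareto, it exists exactly when $Y$ contains no copy of the ordered set of integers \citep{DM11}.
Anonymous Paretian SWOs always exist \citep{Sv80}, but in these impossible cases they are non-constructive \citep{Za07,La10,Du11,DLR20,DLR21}.

\citet{DL26} have recently shown that, when $Y$ contains no copy of the integers, there is a SWF that satisfies almost weak Pareto, is stationary, and is invariant under \emph{all} permutations.
So demanding as much symmetry as possible leaves the boundary found by Dubey and Mitra where it was.
This suggests the opposite question: can the boundary be moved by demanding less symmetry?

There is a good deal of room for doing so.
First, one can choose another group of permutations, perhaps one that never exchanges just two generations.
For every generation to play the same role, it is enough that the group be transitive.
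In finite electorates this weakening admits many new voting rules \citep{BHJTY21}.
Second, a stream need not be indifferent to its permutation.
One can ask only that permuting \emph{both} streams preserve their ranking, as in the relative anonymity of \citet{AAB10}.
Third, the permutation can be accompanied by a separate rescaling of each generation's utility, so that utility levels are not presumed comparable.
Fourth, the planner can draw the SWF at random and ask only that the lottery be symmetric.

We prove that these four relaxations, even taken together, remove none of the impossibilities listed above, provided that the group has no finite orbit (Theorem \ref{T1}).
The proviso says that no finite non-empty set of generations is preserved by all the symmetries.
Thus every weakly Paretian SWF on a domain containing a copy of the integers singles out finitely many generations (Corollary \ref{C1}).
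For groups of permutations and for strong, infinite, almost weak and weak Pareto, we obtain a necessary and sufficient condition on the group and on $Y$ for an invariant SWF to exist (Theorem \ref{T2}).
The characterizations of \citet{DM11} and \citet{DL26} are the case of the finite permutations.

One consequence involves no equity axiom at all.
When time has a first period, discounting reconciles strong Pareto with the stationarity axiom of \citet{Ko60}.
When time is doubly infinite, stationarity imposes exactly the domain restrictions that anonymity does, for each of the seven Pareto axioms above (Corollary \ref{C2}).

Earlier work on other groups has mostly asked how far anonymity can be \emph{enlarged} \citep{MB07,La12}, or whether invariance is consistent with completeness.
No strongly Paretian SWO is invariant under all permutations (\citealp{As18}; see \citealp[Proposition 1]{GL24}), whereas invariant orders exist for abelian groups (\citealp{Pr14}; see also \citealp{CC24}).
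Pruss uses the axiom of choice, and Theorem \ref{T2} shows that on a countable population his orders must be non-constructive as soon as one orbit is infinite.
We also extend his argument to an exact existence criterion for groups that act freely (Theorem \ref{T3}).

The usual impossibility proofs rearrange finitely many coordinates of a stream and leave the others alone.
A general group cannot do this, and an invariant ranking need not make a stream indifferent to its relabelings.
We use instead the fact that, by completeness, a relabeling and its inverse cannot both make a stream worse.
We then construct a family of streams, indexed by integer sequences under eventual dominance, in which each stream Pareto dominates several relabeled copies of every earlier one.
The main difficulty is to fit all these copies below a single feasible stream.
A separation lemma of \citet{Ne76} makes this possible.

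Section \ref{sec:2} gives the definitions and the results we quote.
Section \ref{sec:3} contains the theorems, and Section \ref{sec:4} summarizes them.
Lemmas \ref{L8} and \ref{L9} are proved in Appendix \ref{app}.

\section{Preliminaries and definitions}
\label{sec:2}

Generations, or dates, are indexed by $\N=\{1,2,\dots\}$.
Throughout, $Y\subset\R$ has at least two elements, and $X=Y^{\N}$ carries the product topology.
We write $x\ge y$ if $x_t\ge y_t$ for all $t$, and $x>y$ if in addition $x\ne y$.
A SWO is a complete and transitive relation $\succcurlyeq$ on $X$, with strict part $\succ$ and indifference $\sim$.
It is \emph{Borel} if it is a Borel subset of $X\times X$.
A SWF is any map $W:X\to\R$. No continuity or measurability is assumed.

\subsection{Domain types and relabelings}

We call $Y$ \emph{$\Z$-free} if none of its subsets is order-isomorphic to $\Z$.

\begin{definition}[Relabeling]
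A relabeling is a map $\gamma:X\to X$ of the form
\[
(\gamma x)_t=\varphi_t(x_{\pi(t)}),
\]
where $\pi$ is a permutation of $\N$ and each $\varphi_t$ is an increasing bijection of $Y$ onto itself.
If every $\varphi_t$ is the identity, we call $\gamma$ a permutation.
\end{definition}

Relabelings form a group under composition.
We write $t\gamma$ for $\pi(t)$.
Then $(\gamma x)_t$ depends only on $x_{t\gamma}$, and $t(\gamma\delta)=(t\gamma)\delta$.
For $B\subset\N$, let $B\gamma=\{t\gamma:t\in B\}$.
The \emph{orbit} of $t$ under a group $\Gamma$ of relabelings is $\{t\gamma:\gamma\in\Gamma\}$.

If an increasing bijection $\varphi$ of $Y$ moves a point $y$, then $\{\varphi^n(y):n\in\Z\}$ is order-isomorphic to $\Z$.
Hence \emph{on a $\Z$-free domain every relabeling is a permutation}.

We need the following separation lemma \citep[Lemma 2.3]{Ne76}.

\begin{lemma}
\label{L1}
If $\Gamma$ has no finite orbit and $B,C\subset\N$ are finite, then $B\gamma\cap C=\varnothing$ for some $\gamma\in\Gamma$.
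\end{lemma}

\subsection{Equity and efficiency axioms}

\begin{definition}[Invariance and anonymity]
Let $\Gamma$ be a group of relabelings.
A SWO is \emph{$\Gamma$-invariant} if
\[
x\succcurlyeq y\iff\gamma x\succcurlyeq\gamma y
\qquad\text{for all }x,y\in X\text{ and }\gamma\in\Gamma.
\]
It is \emph{$\Gamma$-anonymous} if $\gamma x\sim x$ for all $x\in X$ and $\gamma\in\Gamma$.
\end{definition}

Clearly $\Gamma$-anonymity implies $\Gamma$-invariance.
The axiom AN is anonymity for the group of permutations that move finitely many dates.

\begin{definition}[Pareto axioms]
Each axiom below requires $x\succ y$ whenever $x\ge y$ and the set $\{t:x_t>y_t\}$ is as indicated.
We then say that $x$ \emph{dominates} $y$ in the sense of that axiom.
\begin{center}
\begin{tabular}{ll}
strong Pareto (SP) & non-empty\\
infinite Pareto (IP) & infinite\\
upper asymptotic Pareto (UAP) & of positive upper density\\
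lower asymptotic Pareto (LAP) & of positive lower density\\
asymptotic density-one Pareto (ADOP) & of lower density one\\
almost weak Pareto (AWP) & cofinite\\
weak Pareto (WP) & equal to $\N$
\end{tabular}
\end{center}
The upper and lower densities of $D\subset\N$ are the upper and lower limits of $|D\cap[1,n]|/n$.
\end{definition}

Each axiom implies those listed after it.
A SWF is said to satisfy an axiom when the order it represents does.

\begin{definition}[Lottery]
A lottery is a family $(W_\omega)$ of SWFs, indexed by a probability space, such that $\omega\mapsto W_\omega(x)$ is measurable for every $x\in X$.
It satisfies a Pareto axiom if every $W_\omega$ does.
It is $\Gamma$-invariant if, for all $x^0,\dots,x^k\in X$ and $\gamma\in\Gamma$, the random rankings of the lists $(x^0,\dots,x^k)$ and $(\gamma x^0,\dots,\gamma x^k)$ have the same distribution.
\end{definition}

A single $\Gamma$-invariant SWF is a degenerate $\Gamma$-invariant lottery.

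A collection of infinite subsets of $\N$ is \emph{non-Ramsey} if every infinite subset of $\N$ has an infinite subset inside the collection and another outside it.
Following \citet{La10} and \citet{Du11}, we call a SWO \emph{non-constructive} if its existence entails that of a non-Ramsey collection.
Such implications are proved here using no choice principle beyond dependent choice.

We quote one possibility result and one impossibility result.

\begin{lemma}[{\citealp[Lemma 9 and its proof]{DL26}}]
\label{L2}
If $Y$ is $\Z$-free, there is a SWF that satisfies AWP and is anonymous for the group of all permutations.
\end{lemma}

Their SWF is a series of indicators of lexicographic comparisons of countably many cutoff counts, so it is a Borel function.

\begin{lemma}[\citealp{La10,Za07}]
\label{L3}
A SWO on $[0,1]^{\N}$ satisfying AN and SP is non-constructive and is not Borel.
\end{lemma}

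\section{SWFs satisfying Pareto and invariance}
\label{sec:3}

We proceed in stages.
We first describe an auxiliary ordered set that cannot be ranked by real numbers or by a constructive order.
We next show that an invariant Paretian criterion would rank it, provided that a certain family of streams exists.
We then construct such families for groups without finite orbits, and pass to arbitrary groups of permutations.
The last subsection asks when invariant orders exist at all.

\subsection{Eventual dominance}

Let $\cP=\prod_{m\in\N}\{0,1,\dots,m^2\}$, a compact space.
For $f,h\in\cP$, write $f<_mh$ if $f(j)<h(j)$ for all $j\ge m$.
Write $f<^*h$ if $f<_mh$ for some $m$.

\begin{lemma}
\label{L4}
\begin{enumerate}
\item[(i)] No function $V:\cP\to\R$ satisfies $V(f)<V(h)$ whenever $f<^*h$.
\item[(ii)] Let $\trianglerighteq$ be a complete and transitive relation on $\cP$ that ranks $h$ strictly above $f$ whenever $f<^*h$.
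Then one can define from $\trianglerighteq$ a SWO on $[0,1]^{\N}$ satisfying AN and SP, which is Borel if $\trianglerighteq$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the counting argument of \citet{BM03}.
For $r\in(0,1)$, let $f_r(m)=\lfloor rm\rfloor$ and $h_r=f_r+1$.
These belong to $\cP$, and $f_r<^*h_r<^*f_s$ for $r<s$.
So the intervals $(V(f_r),V(h_r))$ would be uncountably many, non-empty and pairwise disjoint, which is impossible.

(ii) For $x\in[0,1]^{\N}$, define $g_x\in\cP$ by $g_x(m)=\lfloor m(x_1+\dots+x_m)\rfloor$.
Let $[g_x]$ be the countable set of elements of $\cP$ that differ from $g_x$ in finitely many places, and put
\[
C(x)=\{f\in\cP:h\trianglerighteq f\text{ for some }h\in[g_x]\}.
\]
These sets are closed downward under a complete relation, so any two are nested.
Therefore ranking $x$ weakly above $y$ when $C(x)\supset C(y)$ defines a SWO.

A finite permutation of $x$ does not change $[g_x]$, so AN holds.
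If $x>y$, then $m\sum_{t\le m}(x_t-y_t)\to\infty$, so $h<^*g_x$ for every $h\in[g_y]$.
Hence $g_x\in C(x)\setminus C(y)$, and SP holds.
Finally, $C(x)\supset C(y)$ holds exactly when for each $f\in[g_y]$ there is $h\in[g_x]$ with $h\trianglerighteq f$.
Both quantifiers can be taken over the countably many initial segments of elements of $\cP$, which gives the Borel claim.
\end{proof}

\subsection{Words and ladders}

Fix a group $\Gamma$ of relabelings.
An \emph{$n$-block} is a set
\[
\Sigma=\{\gamma_i^{-1}\gamma_j:0\le i,j\le n,\ i\ne j\},
\qquad\text{where }\gamma_0,\dots,\gamma_n\in\Gamma.
\]
List the pairs $(m,j)$ with $m\in\N$ and $0\le j\le m^2$ in lexicographic order, and let $\langle m,j\rangle\in\N$ be the position of $(m,j)$.
Note that $\langle m,j\rangle\ge m$.

\begin{definition}[Ladder]
A ladder for a Pareto axiom consists of an $n$-block $\Sigma_n$ for each $n\in\N$ and a Borel map $\Phi:\cP\to X$ such that
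\[
f<_mh\ \text{ and }\ \sigma\in\Sigma_{\langle m,h(m)\rangle}
\quad\Longrightarrow\quad
\Phi(h)\text{ dominates }\sigma\Phi(f)
\]
in the sense of that axiom.
\end{definition}

The next lemma is the only step of the impossibility proof that uses invariance.

\begin{lemma}
\label{L5}
Suppose that there is a ladder for a Pareto axiom $A$.
\begin{enumerate}
\item[(i)] No $\Gamma$-invariant lottery satisfies $A$.
\item[(ii)] If a $\Gamma$-invariant SWO satisfies $A$, then $\Phi(h)\succ\Phi(f)$ whenever $f<^*h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f<_mh$, and put $n=\langle m,h(m)\rangle$ and $x=\Phi(f)$.
Let $\gamma_0,\dots,\gamma_n$ be the elements that define $\Sigma_n$.

(i) Consider the $n+1$ events
\[
\{\omega:W_\omega(\gamma_ix)>W_\omega(\gamma_jx)\text{ for all }j\ne i\},\qquad i=0,\dots,n.
\]
They are disjoint, so for some $i$ the probability is at most $1/(n+1)$.
By invariance under $\gamma_i^{-1}$, the same bound holds for the event that $W_\omega(x)>W_\omega(\gamma_i^{-1}\gamma_jx)$ for all $j\ne i$.
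Outside this event, some $\sigma\in\Sigma_n$ satisfies
\[
W_\omega(\Phi(h))>W_\omega(\sigma x)\ge W_\omega(x).
\]
If $f<^*h$, then $m$, and hence $n$, can be taken arbitrarily large.
So $W_\omega(\Phi(h))>W_\omega(\Phi(f))$ with probability one.
The function $V(f)=\mathbb{E}[\arctan W_\omega(\Phi(f))]$ then contradicts Lemma \ref{L4}(i).

(ii) Either $\gamma_1x\succcurlyeq\gamma_0x$ or $\gamma_0x\succcurlyeq\gamma_1x$.
By invariance, $\sigma x\succcurlyeq x$ for $\sigma=\gamma_0^{-1}\gamma_1$ or for $\sigma=\gamma_1^{-1}\gamma_0$.
Both belong to $\Sigma_n$, so $\Phi(h)\succ\sigma x\succcurlyeq x$.
\end{proof}

In a ladder, $\Phi(h)$ lies above a copy of $\Phi(f)$, which in turn lies above copies of earlier streams.
We keep track of these repeated relabelings by words.

Given blocks $\Sigma_1,\Sigma_2,\dots$, a \emph{letter} of \emph{index} $n$ is a pair $(n,\sigma)$ with $\sigma\in\Sigma_n$.
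A \emph{word} is a finite, possibly empty, sequence $w=(n_1,\sigma_1)\cdots(n_k,\sigma_k)$ of letters.
It permutes the dates by $tw=t\sigma_1\cdots\sigma_k$.
Let $\cW_n$ be the set of words of length at most $n^2$ in which exactly one letter has index $n$ and all others have smaller indices.
This set depends only on $\Sigma_1,\dots,\Sigma_n$.
Since $|\Sigma_j|\le j(j+1)$, we have $|\cW_n|\le K_n$ for a number $K_n$ that depends only on $n$.

For $w$ as above, write $h\xrightarrow{w}f$ if there are $h=h_0,h_1,\dots,h_k=f$ in $\cP$ and $m_1,\dots,m_k\in\N$ such that
\begin{equation}
\label{E1}
h_i<_{m_i}h_{i-1}\quad\text{and}\quad n_i=\langle m_i,h_{i-1}(m_i)\rangle
\qquad(i=1,\dots,k).
\end{equation}
For the empty word this means $f=h$.
The word determines the $m_i$, and the conditions in \eqref{E1} are closed.
Hence, for each $w$, the set of pairs $(h,f)$ with $h\xrightarrow{w}f$ is compact.

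\begin{lemma}
\label{L6}
Suppose that $h\xrightarrow{w}f$, where $w$ is non-empty and its largest index is $n$.
Then $w\in\cW_n$.
Moreover, $f(m)<h(m)$ for every $m$ with $n\le\langle m,h(m)\rangle$.
\end{lemma}

\begin{proof}
Let $m^*=\max_i m_i$. Then $n$ has the form $\langle m^*,j\rangle$, and
\begin{equation}
\label{E2}
h_0(m)>h_1(m)>\dots>h_k(m)\qquad\text{for all }m\ge m^*.
\end{equation}
Taking $m=m^*$ gives $k\le(m^*)^2\le n^2$.
It also shows that the letters with $m_i=m^*$ have distinct indices.
All other letters have smaller indices than these, so $n$ occurs exactly once.
Finally, $n\le\langle m,h(m)\rangle$ implies $m\ge m^*$, and \eqref{E2} applies.
\end{proof}

Because the largest index occurs only once, its block can be chosen to control where the whole word sends a given finite set.

\begin{lemma}
\label{L7}
Let $\Gamma$ have no finite orbit.
Given $\Sigma_1,\dots,\Sigma_{n-1}$ and a finite set $B\subset\N$, there is an $n$-block $\Sigma_n$ such that $Bw\cap B=\varnothing$ for all $w\in\cW_n$.
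\end{lemma}

\begin{proof}
Let $U$ be the finite set of products of fewer than $n^2$ elements of $\Sigma_1\cup\dots\cup\Sigma_{n-1}$, including the identity.
Put $C=\bigcup_{u\in U}(Bu\cup Bu^{-1})$.
Applying Lemma \ref{L1} repeatedly, choose $\gamma_0,\dots,\gamma_n$ so that the sets $C\gamma_i^{-1}$ are pairwise disjoint.
Let $\Sigma_n$ be the block they define.
Then $C\sigma\cap C=\varnothing$ for all $\sigma\in\Sigma_n$.

A word in $\cW_n$ acts as $u\sigma v$, with $u,v\in U$ and $\sigma\in\Sigma_n$.
If $tu\sigma v=t'$ with $t,t'\in B$, then $(tu)\sigma=t'v^{-1}$ lies in $C\sigma\cap C$, a contradiction.
\end{proof}

\subsection{Groups without finite orbits}

We now construct a ladder for the weakest of the Pareto axioms.

\begin{proposition}
\label{P1}
If $\Gamma$ has no finite orbit and $Y$ is not $\Z$-free, then there is a ladder for WP.
\end{proposition}

\begin{proof}
\textbf{A step upward.}
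Let $Y^\circ$ be the union of all subsets of $Y$ that are order-isomorphic to $\Z$.
It is non-empty and has no first or last element.
Every increasing bijection of $Y$ maps $Y^\circ$ onto itself.
Choose a strictly increasing sequence $(c_i)_{i\in\Z}$ in $Y^\circ$ that has neither an upper nor a lower bound in $Y^\circ$.
For $y\in Y^\circ$, let $s(y)$ be the least $c_i$ greater than $y$.

Call a map $\psi:Y^\circ\to Y^\circ$ \emph{regular} if it is non-decreasing and for each $z\in Y^\circ$ there is $y\in Y^\circ$ with $\psi(y)\le z$.
The map $s$ is regular, since $s(c_{i-1})=c_i$.
Increasing bijections of $Y^\circ$ are regular, and so are compositions of regular maps.

Let $S$ apply $s$ to every coordinate of a stream in $(Y^\circ)^{\N}$.
For $w=(n_1,\sigma_1)\cdots(n_k,\sigma_k)$, put
\[
T_w=S\sigma_1S\sigma_2\cdots S\sigma_k,
\]
which is the identity if $w$ is empty.
Then $(T_wx)_t=\psi_{w,t}(x_{tw})$ for a regular map $\psi_{w,t}$.

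\medskip\noindent\textbf{The blocks and a base stream.}
We construct the blocks and a stream $b\in(Y^\circ)^{\N}$ so that
\begin{equation}
\label{E3}
(T_wb)_t\le b_t\qquad\text{whenever }w\in\cW_n\text{ and }t\le n.
\end{equation}
At the start of stage $n$, the blocks $\Sigma_1,\dots,\Sigma_{n-1}$ and finitely many coordinates of $b$ have been defined.
Take any integer $N_n\ge n$ such that $B=\{1,\dots,N_n\}$ contains these coordinates.
Set $b_t=c_1$ at the dates of $B$ where $b$ is still undefined, and choose $\Sigma_n$ by Lemma \ref{L7}.
The finite set
\begin{equation}
\label{E4}
D_n=\{tw:t\le n,\ w\in\cW_n\}
\end{equation}
is disjoint from $B$, so $b$ is still undefined on it.
By regularity, there is one $y\in Y^\circ$ with $\psi_{w,t}(y)\le b_t$ for all of the finitely many pairs $w\in\cW_n$, $t\le n$.
Set $b$ equal to $y$ on $D_n$.
This secures \eqref{E3} for $n$.
Since $N_n\ge n$, every coordinate of $b$ is eventually defined.

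\medskip\noindent\textbf{The map $\Phi$.}
Define
\begin{equation}
\label{E5}
\Phi(h)_t=\max\bigl\{(T_wb)_t:\ h\xrightarrow{w}f\text{ for some }f\in\cP\bigr\}.
\end{equation}
The empty word contributes $b_t$.
By Lemma \ref{L6}, every other word in \eqref{E5} lies in some $\cW_n$.
Those with $n\ge t$ contribute at most $b_t$ by \eqref{E3}, and only finitely many words have $n<t$.
So the maximum exists and belongs to $Y^\circ$.
Its value depends only on which of finitely many compact sets contain $h$, so $\Phi$ is Borel.

\medskip\noindent\textbf{Dominance.}
Let $f<_mh$, $n=\langle m,h(m)\rangle$, $\sigma\in\Sigma_n$ and $t\in\N$.
Choose $w$ and $f'$ with $f\xrightarrow{w}f'$ such that $w$ attains the maximum defining $\Phi(f)_{t\sigma}$.
Then $(\sigma\Phi(f))_t=(\sigma T_wb)_t$.
The word $w'=(n,\sigma)w$ satisfies $h\xrightarrow{w'}f'$.
Therefore
\[
\Phi(h)_t\ge(T_{w'}b)_t=s\bigl((\sigma T_wb)_t\bigr)>(\sigma\Phi(f))_t .
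\]
As $t$ was arbitrary, $\Phi(h)$ dominates $\sigma\Phi(f)$ in the sense of WP.
\end{proof}

Stronger Pareto axioms admit ladders on smaller domains.

\begin{lemma}
\label{L8}
If $\Gamma$ is a group of permutations with no finite orbit and $Y$ contains a strictly increasing infinite sequence, then there is a ladder for ADOP.
\end{lemma}

\begin{lemma}
\label{L9}
If $\Gamma$ is a group of permutations with no finite orbit and $|Y|\ge2$, then there is a ladder for UAP.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.
We can now state the main result.

\begin{theorem}
\label{T1}
Let $\Gamma$ be a group of relabelings with no finite orbit.
Suppose that the Pareto axiom $A$ and the domain $Y$ satisfy one of the following:
\begin{enumerate}
\item[(a)] $A$ is WP and $Y$ is not $\Z$-free;
\item[(b)] $A$ is ADOP and $Y$ is infinite;
\item[(c)] $A$ is UAP and $|Y|\ge2$.
\end{enumerate}
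Then no $\Gamma$-invariant lottery, and in particular no $\Gamma$-invariant SWF, satisfies $A$.
Moreover, every $\Gamma$-invariant SWO satisfying $A$ is non-constructive and is not Borel.
\end{theorem}

\begin{proof}
If $Y$ is not $\Z$-free, Proposition \ref{P1} gives a ladder for WP, which is also a ladder for $A$.

If $Y$ is $\Z$-free, then $\Gamma$ consists of permutations, and we are in case (b) or (c).
In case (c), Lemma \ref{L9} gives a ladder.
In case (b), $Y$ contains a strictly monotone sequence.
If it is decreasing, replace $Y$ by $-Y$, a SWF $W$ by $x\mapsto-W(-x)$, and a SWO by the order that ranks $x$ weakly above $y$ when $-y\succcurlyeq-x$.
This preserves invariance, ADOP and the Borel property.
So we may assume that the sequence is increasing, and Lemma \ref{L8} gives a ladder.

The claim about lotteries now follows from Lemma \ref{L5}(i).
Given a $\Gamma$-invariant SWO satisfying $A$, define $h\trianglerighteq f$ by $\Phi(h)\succcurlyeq\Phi(f)$.
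This relation is Borel if the SWO is.
By Lemma \ref{L5}(ii), it satisfies the hypothesis of Lemma \ref{L4}(ii).
The remaining claims follow from Lemma \ref{L3}.
\end{proof}

\begin{corollary}
\label{C1}
\begin{enumerate}
\item[(i)] Let $\Gamma$ be a group of relabelings with no finite orbit.
A $\Gamma$-invariant SWF satisfying WP exists if and only if $Y$ is $\Z$-free.
The same holds for AWP.
\item[(ii)] Let $W$ be any SWF satisfying WP, where $Y$ is not $\Z$-free.
Then some finite non-empty set of generations is preserved by every relabeling that leaves the ranking given by $W$ unchanged.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), necessity is Theorem \ref{T1}(a).
If $Y$ is $\Z$-free, then $\Gamma$ consists of permutations and Lemma \ref{L2} applies.
For (ii), the relabelings that leave the ranking unchanged form a group, which has a finite orbit by (i).
\end{proof}

Now let dates be indexed by $\Z$, with densities computed along the intervals $[-n,n]$.
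Call a SWO on $Y^{\Z}$ \emph{stationary} if delaying two streams by one period does not change their ranking.
A stream need not be indifferent to its own delay, so impatience is allowed.

\begin{corollary}
\label{C2}
On $Y^{\Z}$ with $|Y|\ge2$, a stationary SWF satisfying
\begin{enumerate}
\item[(i)] WP, or AWP, exists if and only if $Y$ is $\Z$-free;
\item[(ii)] ADOP, or LAP, exists if and only if $Y$ is finite;
\item[(iii)] UAP, IP, or SP does not exist.
\end{enumerate}
When no such SWF exists, every stationary SWO satisfying the axiom is non-constructive.
\end{corollary}

\begin{proof}
Identify $\Z$ with $\N$ through the list $0,1,-1,2,-2,\dots$, which preserves upper and lower densities.
Stationarity is invariance under the group of translations, which has no finite orbit.
So the negative claims follow from Theorem \ref{T1}.

Existence in (i) follows from Lemma \ref{L2}.
For (ii), use the two-sided form of the SWF of \citet{Pe19},
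\[
W(x)=\liminf_{n\to\infty}\frac1{2n+1}\sum_{|t|\le n}x_t .
\]
Translations do not change its value.
If $x\ge y$, then $W(x)-W(y)$ is at least the smallest gap in $Y$ times the lower density of $\{t:x_t>y_t\}$.
Hence $W$ satisfies LAP.
\end{proof}

\begin{remark}
On $Y^{\N}$, the SWF $\sum_t\delta^t\arctan x_t$ with $0<\delta<1$ is stationary in the sense of Koopmans and satisfies SP.
On $Y^{\Z}$ this series can diverge.
Corollary \ref{C2} shows that no other formula can take its place, whether or not it is separable or continuous.
By Theorem \ref{T1}, this remains true if the delay is accompanied by increasing bijections of each generation's utility scale, such as an adjustment for growth.
\end{remark}

\subsection{Arbitrary groups of permutations}

When some orbits are finite, the planner can average within them and discount across them.
For the four axioms that do not refer to density, this device and Lemma \ref{L2} account for every case in which an invariant SWF exists.

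\begin{theorem}
\label{T2}
Let $\Gamma$ be any group of permutations, let $F$ be the set of generations whose orbit is finite, and let $|Y|\ge2$.
For each axiom $A$ among SP, IP, AWP and WP, the following are equivalent.
\begin{enumerate}
\item[(1)] Some Borel $\Gamma$-anonymous SWF satisfies $A$.
\item[(2)] Some $\Gamma$-invariant SWF satisfies $A$.
\item[(3)] Some $\Gamma$-invariant lottery satisfies $A$.
\item[(4)] Some Borel $\Gamma$-invariant SWO satisfies $A$.
\item[(5)] For SP and IP: $F=\N$.\\
For AWP: $F$ is infinite or $Y$ is $\Z$-free.\\
For WP: $F$ is non-empty or $Y$ is $\Z$-free.
\end{enumerate}
If these conditions fail, every $\Gamma$-invariant SWO satisfying $A$ is non-constructive.
\end{theorem}

\begin{proof}
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) and (1)$\Rightarrow$(4) are immediate.

Assume (5).
If it holds because $Y$ is $\Z$-free, Lemma \ref{L2} gives (1).
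Otherwise, list the finite orbits as $O_1,O_2,\dots$ and put
\[
W(x)=\sum_k\frac{2^{-k}}{|O_k|}\sum_{t\in O_k}\arctan x_t .
\]
This SWF is continuous and $\Gamma$-anonymous.
We have $W(x)>W(y)$ whenever $x\ge y$ and $x_t>y_t$ for some $t\in F$.
The condition on $F$ ensures that there is such a $t$ whenever $x$ dominates $y$ in the sense of $A$.
So (1) holds.

Now assume that (5) fails.
Then $\N\setminus F$ is a non-empty union of infinite orbits.
Fix $y_0\in Y$, restrict attention to streams equal to $y_0$ on $F$, and identify $\N\setminus F$ with $\N$.
A $\Gamma$-invariant lottery or SWO restricts to one that is invariant under a group with no finite orbit.

If $A$ is SP or IP, the restriction satisfies IP, hence UAP, and Theorem \ref{T1}(c) applies.
If $A$ is AWP then $F$ is finite, and if $A$ is WP then $F$ is empty.
In these two cases the restriction satisfies WP and $Y$ is not $\Z$-free, so Theorem \ref{T1}(a) applies.
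Thus (3) and (4) fail, and the last claim holds.
\end{proof}

\subsection{Existence of non-constructive orders}

Theorem \ref{T2} does not say whether the non-constructive orders exist.
In this subsection we use the full axiom of choice, and settle the question for SP when the group acts freely.

\begin{definition}
A group is \emph{balanced} if, whenever $a_1\cdots a_k=1$ and $b_1\cdots b_l=1$ with $k,l\ge1$, the semigroup generated by the elements $a_ib_j$ is a group.
\end{definition}

Abelian groups are balanced, because the product of all the $a_ib_j$ is the identity.
So are groups in which every element has finite order.
Thus translations and finite permutations are both covered.
The free group on two generators $a,b$ is not balanced, as the lists $(a,a^{-1})$ and $(b,b^{-1})$ show.

\begin{theorem}
\label{T3}
If a group $\Gamma$ of relabelings is balanced, then some $\Gamma$-invariant SWO satisfies SP.
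The converse holds if $|Y|\ge2$, $\Gamma$ consists of permutations, and some generation is fixed only by the identity.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.}
We follow the cycle argument that \citet{Pr14} uses for abelian groups.
Call a reflexive and transitive relation on $X$ \emph{admissible} if it is $\Gamma$-invariant and satisfies SP.
The coordinatewise order is admissible, and so is the union of a non-empty chain of admissible relations.
By Zorn's lemma there is a maximal admissible relation $\preccurlyeq$.

Suppose that $x$ and $y$ are incomparable.
Add all the comparisons that place $\gamma x$ weakly below $\gamma y$, for $\gamma\in\Gamma$, and take the transitive closure.
The result is invariant, so by maximality it violates SP.
Hence there are streams $u<v$ and elements $\gamma_1,\dots,\gamma_k$, with $k\ge1$, such that
\[
v\preccurlyeq\gamma_1x,\qquad
\gamma_iy\preccurlyeq\gamma_{i+1}x\quad(i<k),\qquad
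\gamma_ky\preccurlyeq u .
\]
Put $\gamma_{k+1}=\gamma_1$ and $a_i=\gamma_i^{-1}\gamma_{i+1}$.
Then $a_1\cdots a_k=1$, $y\preccurlyeq a_ix$ for all $i$, and $y\prec a_kx$.
Exchanging the roles of $x$ and $y$ gives $b_1\cdots b_l=1$ with $x\preccurlyeq b_jy$ for all $j$.

The set $\{\gamma:y\preccurlyeq\gamma y\}$ is closed under products and contains every $a_ib_j$.
Since $\Gamma$ is balanced, it also contains $(a_kb_1)^{-1}$.
So $a_kb_1y\preccurlyeq y$, which contradicts $y\prec a_kx\preccurlyeq a_kb_1y$.
Thus $\preccurlyeq$ is complete.

\medskip\noindent\textbf{Necessity.}
Let $t_0$ be fixed only by the identity, and take $y_0<y_1$ in $Y$.
For $U\subset\Gamma$, let $e_U$ equal $y_1$ at the dates $t_0u^{-1}$ with $u\in U$, and $y_0$ elsewhere.
Then $\gamma e_U=e_{\gamma U}$, and $U\subsetneq U'$ implies $e_U<e_{U'}$.

Suppose that the lists $(a_i)$ and $(b_j)$ show that $\Gamma$ is not balanced.
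Let $M$ consist of the identity and all products of the elements $a_ib_j$.
Some generator $c=a_pb_q$ has $c^{-1}\notin M$, so $cM\subsetneq M$.
Put $y=e_M$ and $x=e_{b_1M\cup\dots\cup b_lM}$.
Then
\[
b_jy\le x\ \text{ for all }j,\qquad a_ix\le y\ \text{ for all }i,\qquad cy<y .
\]

Consider a $\Gamma$-invariant SWO satisfying SP.
If $x\preccurlyeq y$, then $b_jy\preccurlyeq y$ for all $j$, and
\[
y=b_1\cdots b_ly\preccurlyeq b_1\cdots b_{l-1}y\preccurlyeq\dots\preccurlyeq b_1y\preccurlyeq y .
\]
Every step is therefore an indifference, and invariance gives $b_jy\sim y$.
Hence $b_jy\sim x\sim y$ for all $j$.
In the same way, $y\preccurlyeq x$ implies $a_ix\sim y\sim x$ for all $i$.
One of the two hypotheses holds, and each implies the other, so both hold.
Thus $cy=a_pb_qy\sim a_px\sim y$, which contradicts SP.
\end{proof}

\section{Conclusion}
\label{sec:4}

The impossibility results in Table \ref{tab1} were proved for finite anonymity.
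They require only that the ranking have a group of symmetries with no finite orbit, and they persist when the SWF is drawn at random.
The domain restriction of \citet{DM11} and \citet{DL26} is therefore the price of any symmetry that sets no finite group of generations apart.
Stationarity on doubly infinite time is one such symmetry.

Table \ref{tab2} records when an invariant SWF exists for a group of permutations.
Outside these cases, an invariant Paretian SWO is either non-constructive or does not exist.
For strong Pareto and free actions, Theorem \ref{T3} decides which.

\begin{table}[!ht]
\centering
\caption{Non-existence of invariant social welfare functions}
\label{tab1}
\small
\begin{tabular}{llll}
\toprule
Axiom & $Y$ & Under AN & Any group with no finite orbit\\
\midrule
SP & $|Y|\ge2$ & \citet{BM03} & Theorem \ref{T1}(c)\\
IP & $|Y|\ge2$ & \citet{CNR09} & Theorem \ref{T1}(c)\\
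UAP & $|Y|\ge2$ & \citet{DLR20} & Theorem \ref{T1}(c)\\
LAP & infinite & \citet{Pe19} & Theorem \ref{T1}(b)\\
ADOP & infinite & \citet{DLR21} & Theorem \ref{T1}(b)\\
AWP & not $\Z$-free & \citet{DL26} & Theorem \ref{T1}(a)\\
WP & not $\Z$-free & \citet{DM11} & Theorem \ref{T1}(a)\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[!ht]
\centering
\caption{Domains with $|Y|\ge2$ that admit an invariant SWF (Theorem \ref{T2})}
\label{tab2}
\small
\begin{tabular}{llll}
\toprule
Generations with a finite orbit & SP, IP & AWP & WP\\
\midrule
All & every $Y$ & every $Y$ & every $Y$\\
Infinitely many, but not all & none & every $Y$ & every $Y$\\
Finitely many, at least one & none & $\Z$-free & every $Y$\\
None & none & $\Z$-free & $\Z$-free\\
\bottomrule
\end{tabular}
\end{table}

\clearpage
\appendix
\section{Proofs of Lemmas \ref{L8} and \ref{L9}}
\label{app}

In this appendix $\Gamma$ is a group of permutations with no finite orbit.
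It acts on streams over any domain by $(\gamma x)_t=x_{t\gamma}$.

\subsection{Proof of Lemma \ref{L8}}

\begin{proof}
Carry out the construction of Proposition \ref{P1} on the domain $\Z$, with $c_i=i$.
Choose the integers $N_n$ to be increasing and to satisfy
\[
N_n\ge n\sum_{j\le n}jK_j .
\]
This is possible because the bounds $K_j$ do not depend on the blocks.
Let $\Psi:\cP\to\Z^{\N}$ be the resulting map and $b$ the base stream.
Let $D=\bigcup_nD_n$, with $D_n$ as in \eqref{E4}.

The set $D_j$ has at most $jK_j$ elements, all greater than $N_j$.
So for $N_n<u\le N_{n+1}$,
\[
|D\cap[1,u]|\le\sum_{j\le n}jK_j\le\frac un .
\]
Hence $D$ has density zero.
For $t\notin D$ we have $b_t=c_1=1$, and therefore $\Psi(h)_t\ge1$ for every $h$.

Take $y_0<y_1<\cdots$ in $Y$, and define the Borel map
\[
\Phi(h)_t=y_{\max\{\Psi(h)_t,\,0\}} .
\]
Let $f<_mh$ and $\sigma\in\Sigma_{\langle m,h(m)\rangle}$.
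Then $\Psi(h)_t>\Psi(f)_{t\sigma}$ for all $t$, so $\Phi(h)\ge\sigma\Phi(f)$.
The inequality is strict wherever $\Psi(h)_t\ge1$, and in particular outside $D$.
Thus $\Phi(h)$ dominates $\sigma\Phi(f)$ in the sense of ADOP.
\end{proof}

\subsection{Proof of Lemma \ref{L9}}

\begin{proof}
We choose blocks and finite intervals of dates in the order $\Sigma_1,I_1,\Sigma_2,I_2,\dots$.
At stage $n$, let $B_n=I_1\cup\dots\cup I_{n-1}$.
Use Lemma \ref{L7} to choose $\Sigma_n$ with
\begin{equation}
\label{E6}
B_nw\cap B_n=\varnothing\qquad\text{for all }w\in\cW_n .
\end{equation}
Then let $I_n=\{r_n,\dots,2r_n\}$, with $r_n\ge n$ so large that
\begin{equation}
\label{E7}
I_nw\cap B_n=\varnothing=B_nw\cap I_n
\qquad\text{for all }w\in\cW_1\cup\dots\cup\cW_n .
\end{equation}
This requires $I_n$ to avoid only finitely many dates.

These choices imply that
\begin{equation}
\label{E8}
w\in\cW_p\ \text{ and }\ I_nw\cap I_{n'}\ne\varnothing
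\quad\Longrightarrow\quad n=n'\ge p .
\end{equation}
Indeed, $p>\max\{n,n'\}$ would contradict \eqref{E6} at stage $p$.
If $p\le\max\{n,n'\}$ and $n\ne n'$, then \eqref{E7} is contradicted at stage $\max\{n,n'\}$.

For $h\in\cP$, define
\[
J(h)=\bigcup_{j\in\N}I_{\langle j,h(j)\rangle},
\qquad
E(h)=\bigl\{t:\ tw\in J(f)\text{ for some }w,f\text{ with }h\xrightarrow{w}f\bigr\}.
\]
The set $J(h)$ has upper density at least $1/2$, and the empty word shows that $J(h)\subset E(h)$.
Take $y_0<y_1$ in $Y$, and let $\Phi(h)$ equal $y_1$ on $E(h)$ and $y_0$ elsewhere.
For each $t$, the set $\{h:t\in E(h)\}$ is a countable union of compact sets, so $\Phi$ is Borel.

Let $f<_mh$, $n=\langle m,h(m)\rangle$ and $\sigma\in\Sigma_n$.
Suppose that $(\sigma\Phi(f))_t=y_1$, that is, $t\sigma\in E(f)$.
Then there are $w$ and $f'$ with $f\xrightarrow{w}f'$ and $t\sigma w\in J(f')$.
The non-empty word $w'=(n,\sigma)w$ satisfies $h\xrightarrow{w'}f'$ and $tw'\in J(f')$.
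So $t\in E(h)$, which proves that $\Phi(h)\ge\sigma\Phi(f)$.

We claim that such a date $t$ is not in $J(h)$.
Otherwise $t\in I_{\langle j,h(j)\rangle}$ and $tw'\in I_{\langle j',f'(j')\rangle}$ for some $j$ and $j'$.
By Lemma \ref{L6}, $w'\in\cW_p$, where $p$ is its largest index.
By \eqref{E8},
\[
j=j',\qquad h(j)=f'(j),\qquad p\le\langle j,h(j)\rangle .
\]
But by Lemma \ref{L6} the last inequality implies $f'(j)<h(j)$, a contradiction.

Hence $\sigma\Phi(f)$ equals $y_0$ throughout $J(h)$, where $\Phi(h)$ equals $y_1$.
Thus $\Phi(h)$ dominates $\sigma\Phi(f)$ in the sense of UAP.
\end{proof}

\end{document}
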